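# End-to-End Model-Based Value Learning as Preconditioning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A value function can be learned indirectly, by training the rewards and transitions of a latent Markov reward chain until its values fit the data. Gehring, Kawaguchi, Huang and Kaelbling showed that gradient flow on such a model moves the values along a preconditioned gradient, and that the preconditioner is uniformly positive definite. In this paper, we prove their theorem in a few lines and with no added assumptions. The Bellman equation of each latent state has its own parameters, so the parameter gradients of these equations are orthogonal, and the preconditioner can be read off from their lengths. The proof gives an explicit, asymptotically sharp eigenvalue bound. We then deduce global convergence and the discrete-time dynamics, and show that the same argument covers entropy-regularized models with several actions.

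## 1 Introduction

Many reinforcement learning methods obtain value estimates by planning in a learned model. In *end-to-end* methods, such as value iteration networks [10], the model is trained on the quality of the planner's output. This makes the objective non-convex even for least-squares regression with fixed features. Gehring et al. [3] explained why training nevertheless succeeds when the model is a Markov reward chain. Their main result [3, Theorem 1] identifies the dynamics of the values as a preconditioned gradient flow and bounds the preconditioner away from zero.

Their proof, equations (7)–(75) of [3, Appendix A.1], starts from the solved form of the Bellman equation. It computes the gradient in the transition parameters entry by entry and expands the softmax after one gradient step. It then expands a matrix inverse, multiplies out, regroups the terms, and sends the step size to zero. The uniform eigenvalue bound is argued qualitatively.

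The closest earlier work is Kawaguchi's analysis of deep equilibrium linear models [5], whose scalar-output case is the same model after transposition. Theorem 1 of that paper is set in continuous time and already contains the preconditioner, an explicit eigenvalue bound, and exponential decay of the loss. The outline given there identifies the interaction that the softmax creates between hidden units as the main obstacle, and factorizes it along the gradient dynamics. For other equilibrium models, Ling et al. [6] combine implicit differentiation with Gram matrix bounds in the ReLU case, and Dandapanthula and Ramdas [2] use a conservation law in the linear case without a softmax.

Our contribution is a proof in which there is no interaction to untangle. Each *value* depends on all the parameters, but each *Bellman equation* involves only the parameters of one state. We therefore compute the Gram matrix of the equations, which is diagonal. We never differentiate a matrix inverse, evaluate a softmax derivative, or expand in a step size. The tools are standard. Implicit differentiation is the usual way to train these models [1, 8]; it is described in [3, Section 2.3], although the proof there does not use it. The fact that a reparameterization acts through the Gram matrix of its Jacobian is the identity behind the neural tangent kernel [4].

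We start by stating the theorem with an explicit constant. We continue with its consequences for convergence and for stochastic gradient descent (SGD), and end with models that have several actions. This recovers Theorem 1, Lemma 1, Corollary 1 and Theorem 3 of [3]. We do not revisit that paper's other results on SGD.

## 2 Framework

We use the setting of [3], writing $m$ for the number of features. The norm $\|\cdot\|_2$ is the Euclidean norm on vectors and the operator norm on matrices, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

### 2.1 Linear value functions

Given data $(x_i,y_i)_{i=1}^n$ and fixed features $\phi(x_i)\in\mathbb R^m$, the loss of the linear weights $\theta\in\mathbb R^m$ is

$$L(\theta)=\frac12\sum_{i=1}^n\big(\phi(x_i)^\top\theta-y_i\big)^2 .$$

The features and targets are arbitrary. The *explicit* parameterization trains $\theta$ itself.

### 2.2 Implicit parameterization

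Fix an internal discount $\eta\in[0,1)$. The parameters $\psi=(w,F)$, viewed as one Euclidean vector, consist of rewards $w\in\mathbb R^m$ and transition logits $F\in\mathbb R^{m\times m}$. Let

$$S=\sigma(F),\qquad S_{kj}=\frac{e^{F_{kj}}}{\sum_l e^{F_{kl}}},\qquad A=I-\eta S .$$

The *implicit* weights $\hat\theta=g(\psi)$ solve the Bellman equations $h(\hat\theta;\psi)=0$, where

$$h_k(\theta;\psi)=w_k+\eta\sum_j S_{kj}\theta_j-\theta_k,\qquad k=1,\dots,m. \tag{1}$$

Since $S$ is row-stochastic, its eigenvalues have modulus at most one. Hence $A$ is invertible and $g(\psi)=A^{-1}w$ is smooth. Training follows the gradient flow

$$\frac{d}{dt}\psi_{(t)}=-\nabla(L\circ g)(\psi_{(t)}). \tag{2}$$

A subscript $(t)$ on a function of $\psi$ denotes its value at $\psi_{(t)}$.

## 3 Dynamics of gradient descent

The preconditioner of [3] is

$$P=A^{-1}\big(\eta^2D+I\big)A^{-\top},\qquad D=\operatorname{diag}(d_1,\dots,d_m),\qquad d_k=\sum_i\Big(\sum_j\frac{\partial S_{ki}}{\partial F_{kj}}\,\hat\theta_j\Big)^2 . \tag{3}$$

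The statement in [3] writes $\theta_j$ in the last formula; equation (69) of that paper shows that the implicit weights are meant.

**Theorem 1** ([3, Theorem 1], with an explicit constant). *Under gradient flow from any initialization, the explicit and implicit weights satisfy*

$$\frac{d}{dt}\theta_{(t)}=-\nabla L(\theta_{(t)}),\qquad \frac{d}{dt}\hat\theta_{(t)}=-P_{(t)}\nabla L(\hat\theta_{(t)}).$$

*Moreover, at every $\psi$, and hence at every time,*

$$\lambda_{\min}(P)\ \ge\ c:=\frac1{(1+\eta\sqrt m)^2}.$$

All proofs are in Appendix A. The proof of Theorem 1 explains each factor of $P$. The diagonal matrix $\eta^2D+I$ is the Gram matrix of the parameter gradients of the equations (1), and $A^{-1}$ converts a change in the equations into a change in their solution.

For $m>1$, the constant $c$ is larger than the constant $1/(m(1+\eta)^2)$ of [5]. Appendix B shows that, for fixed $\eta$, it is asymptotically optimal as $m\to\infty$.

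Global convergence now follows by the classical arguments of Polyak [9] and Łojasiewicz [7]. Let $L^*=\min L$, and let $\mu$ be the smallest positive eigenvalue of $H=\sum_i\phi(x_i)\phi(x_i)^\top$, with $\mu=1$ if $H=0$.

**Corollary 1.** *From every initialization, the flow (2) exists for all $t\ge0$ and converges. The limit of $\hat\theta_{(t)}$ is a global minimizer of $L$, and*

$$L(\hat\theta_{(t)})-L^*\le e^{-2c\mu t}\big(L(\hat\theta_{(0)})-L^*\big).$$

This contains [3, Corollary 1]. A rate of this form appears in [5] for feature matrices of full rank. Our proof also shows that the trajectory has finite length, which gives convergence of the weights even when $L$ has many minimizers.

### 3.1 Discrete and stochastic updates

In [3], the description of a single gradient step is the long lemma from which the theorem is derived. Here it is a short consequence of the proof of Theorem 1.

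**Corollary 2.** *Let $\ell$ be either $L$ or the average of $\frac12(\phi(x_i)^\top\theta-y_i)^2$ over a mini-batch. Let $\hat\theta^+=g\big(\psi-\alpha\nabla(\ell\circ g)(\psi)\big)$, with $0<\alpha\le1$. Then*

$$\hat\theta^+=\hat\theta-\alpha P\nabla\ell(\hat\theta)+\mathcal O(\alpha^2).$$

*For a uniformly random mini-batch of fixed size,*

$$\mathbb E\big[L(\hat\theta^+)-L(\hat\theta)\mid\psi\big]=-\frac\alpha n\big\langle P\nabla L(\hat\theta),\nabla L(\hat\theta)\big\rangle+\mathcal O(\alpha^2).$$

*Both remainders are uniform over bounded sets of $\psi$.*

These are the expansions in Lemma 1 and Theorem 3 of [3], where the latter writes $\mathbf r$ for $\nabla L$.

### 3.2 Models with several actions

Gehring et al. leave models with several actions to future work. Our proof applies to them when the maximum over actions is softened, as in [8]. Give each of $q$ actions its own parameters $(w^a,F^a)$, fix a temperature $\tau>0$, and replace (1) by

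$$h_k(\theta;\psi)=\tau\log\sum_{a=1}^q e^{Q_{ka}/\tau}-\theta_k,\qquad Q_{ka}=w^a_k+\eta\sum_j\sigma(F^a)_{kj}\theta_j. \tag{4}$$

Define the policy $\pi_{ka}=e^{Q_{ka}/\tau}/\sum_b e^{Q_{kb}/\tau}$ and its transition matrix $S^\pi_{kj}=\sum_a\pi_{ka}\sigma(F^a)_{kj}$. Let $d_k^a$ be the quantity $d_k$ of (3) formed from $F^a$ and $\hat\theta$.

**Theorem 2.** *For the constraints (4), the equation $h(\hat\theta;\psi)=0$ has a unique solution $\hat\theta=g(\psi)$, and $g$ is smooth. Theorem 1 and Corollaries 1 and 2 hold with $c/q$ in place of $c$ and with*

$$P=(I-\eta S^\pi)^{-1}\Lambda\,(I-\eta S^\pi)^{-\top},$$

*where $\Lambda$ is diagonal, $\Lambda_{kk}=\sum_a\pi_{ka}^2(1+\eta^2d^a_k)$, and $\pi$ is evaluated at $\hat\theta$.*

## 4 Conclusion

The preconditioning theorem of [3] rests on two facts. Different Bellman equations share no parameters, which gives the formula for $P$. Stochastic matrices are bounded, which gives the eigenvalue bound. Both facts persist in entropy-regularized models with several actions. Our argument does not cover the non-smooth hard maximum, or models that share parameters across states, such as convolutional value iteration networks.

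# A Proofs

## A.1 Proof of Theorem 1

The equation for $\theta_{(t)}$ is the definition of gradient flow. For the implicit weights, let $J=\partial g/\partial\psi$, and let $B$ be the partial derivative $\partial h/\partial\psi$ at $(\hat\theta;\psi)$. Since $\partial h/\partial\theta=-A$, differentiating $h(g(\psi);\psi)=0$ gives $AJ=B$.

The only parameters in $h_k$ are $w_k$ and row $k$ of $F$, so the rows of $B$ have disjoint supports. By (1), row $k$ has squared length

$$1+\eta^2\sum_i\Big(\sum_j\frac{\partial S_{kj}}{\partial F_{ki}}\,\hat\theta_j\Big)^2=1+\eta^2d_k,$$

because $\partial S_{kj}/\partial F_{ki}$ is the Hessian of $\log\sum_l e^{F_{kl}}$ and so is symmetric in $i,j$. Thus $BB^\top=I+\eta^2D$, and $JJ^\top=A^{-1}BB^\top A^{-\top}=P$. By the chain rule,

$$\frac{d}{dt}\hat\theta=J\frac{d}{dt}\psi=-JJ^\top\nabla L(\hat\theta)=-P\nabla L(\hat\theta).$$

Finally, $\|S\|_2^2\le\|S\|_{\mathrm F}^2\le\sum_{k,j}S_{kj}=m$, so $\|A\|_2\le1+\eta\sqrt m$. Since $D\succeq0$,

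$$P\succeq(A^\top A)^{-1}\succeq\|A\|_2^{-2}I\succeq cI. \qquad\square$$

## A.2 Proof of Corollary 1

Let $\theta^*$ be a least-squares solution and put $e=\theta-\theta^*$. Then $L(\theta)-L^*=\frac12e^\top He$ and $\nabla L(\theta)=He$. Since $H^2\succeq\mu H$, we have $\|\nabla L\|_2^2\ge2\mu(L-L^*)$. Put $f=L\circ g-L^*\ge0$. Using $JJ^\top=P\succeq cI$,

$$\|\nabla f\|_2^2=\nabla L(\hat\theta)^\top P\,\nabla L(\hat\theta)\ge2c\mu f. \tag{5}$$

Since $f$ is smooth, (2) has a unique solution on a maximal interval $[0,T)$. On this interval $\frac{d}{dt}f=-\|\nabla f\|_2^2\le-2c\mu f$, which gives the stated rate.

If $f$ vanishes at some time, the solution is at an equilibrium, so it is constant by uniqueness and we are done. Otherwise, (5) gives

$$-\frac{d}{dt}\sqrt f=\frac{\|\nabla f\|_2^2}{2\sqrt f}\ge\sqrt{\frac{c\mu}{2}}\;\Big\|\frac{d}{dt}\psi\Big\|_2 .$$

The trajectory therefore has length at most $\sqrt{2f(\psi_{(0)})/(c\mu)}$. It stays in a compact set, so $T=\infty$, and its finite length implies that it has a limit $\psi_\infty$. By the rate and continuity, $f(\psi_\infty)=0$. Hence $\hat\theta_{(t)}$ converges to the global minimizer $g(\psi_\infty)$. $\square$

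## A.3 Proof of Corollary 2

The parameter step is $-\alpha J^\top\nabla\ell(\hat\theta)$. Taylor's theorem for $g$, together with $JJ^\top=P$, gives the first formula. Substituting it into $L$ gives

$$L(\hat\theta^+)-L(\hat\theta)=-\alpha\big\langle P\nabla\ell(\hat\theta),\nabla L(\hat\theta)\big\rangle+\mathcal O(\alpha^2).$$

A uniform mini-batch satisfies $\mathbb E[\nabla\ell]=\nabla L/n$, which gives the second formula. The remainders are uniform because $g$ and the losses are smooth and there are finitely many mini-batches. $\square$

## A.4 Proof of Theorem 2

At every $\theta$, the map $\theta\mapsto h(\theta;\psi)+\theta$ has Jacobian $\eta S^\pi$, and $S^\pi$ is row-stochastic. The map is therefore an $\eta$-contraction in the maximum norm, and has a unique fixed point $g(\psi)$. The matrix $A=-\partial h/\partial\theta=I-\eta S^\pi$ is invertible, so $g$ is smooth by the implicit function theorem.

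As in A.1, we have $AJ=B$, and the rows of $B$ have disjoint supports. Since $\partial h_k/\partial Q_{ka}=\pi_{ka}$, the part of row $k$ belonging to action $a$ has squared length $\pi_{ka}^2(1+\eta^2d_k^a)$. Hence $BB^\top=\Lambda$ and $JJ^\top=P$.

By Cauchy–Schwarz, $\Lambda_{kk}\ge\sum_a\pi_{ka}^2\ge1/q$. The bound $\|A\|_2\le1+\eta\sqrt m$ still holds, so $P\succeq(c/q)I$. The flow equation and both corollaries used only the smoothness of $g$, the identity $JJ^\top=P$, and the lower bound on $P$, so their proofs apply unchanged. $\square$

# B Sharpness of the constant

In the setting of Theorem 1, take $w=0$. Then $\hat\theta=0$ and $D=0$, so

$$\lambda_{\min}(P)=\|A\|_2^{-2}\le\|Ae_1\|_2^{-2},$$

where $e_1$ is the first basis vector. Let the entries in the first column of $F$ tend to $+\infty$ while the others stay at zero. Then $Se_1$ tends to the all-ones vector, and

$$\|Ae_1\|_2^2\to(1-\eta)^2+(m-1)\eta^2=1-2\eta+\eta^2m.$$

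The best constant valid for all initializations therefore satisfies

$$\frac1{1+2\eta\sqrt m+\eta^2m}\ \le\ \inf_\psi\lambda_{\min}(P)\ \le\ \frac1{1-2\eta+\eta^2m}.$$

The two bounds agree when $\eta=0$. For fixed $\eta>0$, their ratio tends to $1$ as $m\to\infty$.
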